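\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{rem}{Remark}
\def\mb{\mathbf}
\def\mc{\mathcal}

\begin{document}
\title{The Sharp Acceleration Exponent of Signum-Based Distributed Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Signum-based allocation passes each gradient difference through the sum of two powers, with exponents $\alpha<1<\beta$. For strongly convex costs on a fixed connected network, it reaches the optimum within a time $T^*$ that does not depend on the initial state. We ask how much shorter $T^*$ can be than the time constant $1/\lambda_2$ of linear allocation on the same network. For $n$ agents of bounded degree we prove
$c\,\lambda_2^{-(1-\theta)}\le T^*\le C\lambda_2^{-1}\ln n$, where $\theta=\frac{(1-\alpha)(\beta-1)}{2(\beta-\alpha)}$.
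Both bounds are attained up to constants: the lower by a grid joined to a binary tree, and the upper by expanders. The speed-up can therefore be polynomial in $n$, but this never happens on trees or on vertex-transitive networks of bounded degree. On networks of polylogarithmic diameter, suitable exponents make the dynamics optimal among all link nonlinearities, up to logarithmic factors.
\end{abstract}
\begin{IEEEkeywords}
Distributed allocation, fixed-time convergence, algebraic connectivity, Cheeger inequality
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{haring} a fixed resource at least cost is the basic task in economic dispatch and in load scheduling. Linear Laplacian-gradient dynamics perform it while keeping supply equal to demand \cite{xiao,cherukuri}. Their time constant is of order $1/\lambda_2$, where $\lambda_2$ is the algebraic connectivity, and this is large on many large networks. Doostmohammadian and Aghasi \cite{source} (see also \cite{fast}) accelerate these dynamics by using a sublinear and a superlinear power on every link. They report that moving the two exponents apart speeds up convergence. Each link then carries more flow than under the linear rule, but the gain is only a constant factor when the gradient difference is near $1$. Can the two powers nevertheless remove a whole \emph{power} of $1/\lambda_2$ from the worst-case convergence time, and if so, which power?

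The related work falls into two groups. The first gives Lyapunov upper bounds for finite-time and fixed-time convergence \cite{wang,polyakov,parsegov,aldana}. The closest result is \cite[Theorem~6]{aldana}. For consensus over $|\mc{E}|$ links of unit weight, it bounds the settling time of the two-power protocol by $O(|\mc{E}|/\lambda_2)$. A bound of this type exceeds the linear time constant, so it cannot detect a speed-up. The second group studies a single power through nonlinear Poincar\'e inequalities. It includes extinction times of homogeneous gradient flows \cite{hua,bungert}, Cheeger inequalities for the graph $p$-Laplacian \cite{buhler}, and consensus times of asynchronous $\ell^p$ relaxation \cite{amir,gan}. Those dynamics have no preferred amplitude, whereas the effect found here comes from two powers acting at different amplitudes. Square-root speed-ups are also known for linear schemes with extra state, through momentum \cite{ghadimi} or lifting \cite{chen}. The dynamics studied here have no extra state.

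This work answers the question for continuous time and a fixed network. We show that (i) the settling time is $O(\lambda_2^{-1}\ln n)$, which replaces the factor $|\mc{E}|$ of \cite{aldana} by an optimal logarithm; (ii) for bounded degree, the speed-up over $1/\lambda_2$ is $O(\lambda_2^{-\theta})$, and one family of networks attains this for all $\alpha$ and $\beta$; (iii) trees and vertex-transitive networks of bounded degree admit no polynomial speed-up; and (iv) with tuned exponents, edge expansion replaces $\lambda_2$ on every network of small diameter. To our knowledge, neither the exponent $\theta$ nor the existence of a polynomial speed-up has been noted before.

\section{Problem Formulation and Preliminaries}
\textbf{Notation:} The network $\mc{G}$ is undirected and connected. It has $n\ge2$ nodes, link set $\mc{E}$, and weights $W_{ij}=W_{ji}>0$ on its links. Its hop diameter is $D$, and $d=\max_i\sum_{j\in\mc{N}_i}W_{ij}$, where $\mc{N}_i$ is the set of neighbors of $i$. For a node set $S$, $\mb{1}_S$ is its indicator vector and $\partial S$ is the set of links leaving it. The norm $\|\cdot\|$ is Euclidean, $[u]^+=\max\{u,0\}$, and
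\begin{align*}
\|\mb{z}\|_\circ&=\min_{c\in\mathbb{R}}\|\mb{z}-c\mb{1}_n\|,\\
E_p(\mb{z})&=\sum_{\{i,j\}\in\mc{E}}W_{ij}|z_i-z_j|^p .
\end{align*}
The second Laplacian eigenvalue $\lambda_2$ is the minimum of $E_2(\mb{z})/\|\mb{z}\|_\circ^2$ over nonconstant $\mb{z}$.

\textbf{Problem:} The agents solve
\begin{equation}\label{eq_prob}
\min_{\mb{x}}~F(\mb{x})=\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad\mb{1}_n^\top\mb{x}=b .
\end{equation}
We assume that each $f_i$ is differentiable and that
\begin{equation}\label{eq_curv}
0<\ell\le\frac{f_i'(u)-f_i'(v)}{u-v}\le L\qquad(u\ne v).
\end{equation}
This covers the quadratic costs with logarithmic or squared box penalties in \cite{source}. Problem \eqref{eq_prob} has a unique optimizer $\mb{x}^*$, and $\nabla F(\mb{x}^*)$ is a constant vector \cite{xiao}. The residual is $\overline F=F-F(\mb{x}^*)$.

With $\mb{y}=\nabla F(\mb{x})$, the dynamics of \cite{source} are
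\begin{align}
\dot x_i&=-\eta\sum_{j\in\mc{N}_i}W_{ij}\,\phi(y_i-y_j),\label{eq_dyn}\\
\phi(u)&=\operatorname{sign}(u)\bigl(|u|^\alpha+|u|^\beta\bigr),\label{eq_phi}
\end{align}
where $\eta>0$ and $0<\alpha<1<\beta$. By a \emph{link nonlinearity} we mean any odd, continuous, strictly increasing $\phi$. Unless stated otherwise, $\phi$ is \eqref{eq_phi}.

Pairing the two ends of each link gives $\mb{1}_n^\top\dot{\mb{x}}=0$ and
\begin{equation}\label{eq_diss}
\tfrac{d}{dt}\overline F=-\eta\bigl(E_{1+\alpha}(\mb{y})+E_{1+\beta}(\mb{y})\bigr).
\end{equation}
For any link nonlinearity, the same pairing shows that feasibility is preserved and $\overline F$ is nonincreasing. Solutions are therefore bounded and exist for all $t\ge0$, and a feasible solution that reaches $\mb{x}^*$ stays there. The \emph{settling time} $T^*$ is the supremum, over all solutions with feasible initial state, of the time needed to reach $\mb{x}^*$.

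\begin{lem}\label{lem_basic}
(a) Every feasible $\mb{x}$ satisfies $2\ell\,\overline F(\mb{x})\le\|\nabla F(\mb{x})\|_\circ^2$.
(b) For every $\mb{z}\in\mathbb{R}^n$ there is a feasible $\mb{x}$ such that $\nabla F(\mb{x})-\mb{z}$ is a constant vector.
\end{lem}
\begin{proof}
Since $\mb{x}^*-\mb{x}\perp\mb{1}_n$, strong convexity gives, for any $c$,
\begin{align*}
-\overline F(\mb{x})&\ge(\mb{y}-c\mb{1}_n)^\top(\mb{x}^*-\mb{x})+\tfrac\ell2\|\mb{x}^*-\mb{x}\|^2\\
&\ge-\|\mb{y}-c\mb{1}_n\|^2/(2\ell).
\end{align*}
This is (a). By \eqref{eq_curv}, the map $c\mapsto\sum_i(f_i')^{-1}(z_i+c)$ is continuous and unbounded in both directions. It therefore takes the value $b$, which gives (b).
\end{proof}

\section{The Acceleration Exponent}\label{sec_main}
Define
\begin{equation*}
s=\frac{\beta-1}{\beta-\alpha},\qquad\theta=\frac{(1-\alpha)(\beta-1)}{2(\beta-\alpha)} .
\end{equation*}
Then $0<s<1$ and $0<\theta<\frac12$. We will repeatedly use the identities
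\begin{equation}\label{eq_id}
\begin{gathered}
s(1+\alpha)+(1-s)(1+\beta)=2,\\
s(1-\alpha)=(1-s)(\beta-1)=2\theta,\\
\frac1{2\theta}=\frac1{1-\alpha}+\frac1{\beta-1}.
\end{gathered}
\end{equation}
We compare $T^*$ with $\lambda_2$ through the \emph{two-power gap}
\begin{equation*}
\mu=\inf_{\|\mb{z}\|_\circ>0}\frac{Q(\mb{z})}{\|\mb{z}\|_\circ^2},\qquad Q=E_{1+\alpha}^{\,s}E_{1+\beta}^{\,1-s}.
\end{equation*}
By \eqref{eq_id}, $Q$ is homogeneous of degree two.

\begin{rem}
By H\"older's inequality, $\ln E_p(\mb{z})$ is convex in $p$. The number $\ln Q(\mb{z})$ is the height at $p=2$ of its chord over $[1+\alpha,1+\beta]$. Hence $\mu$ does not decrease when $\alpha$ is lowered or $\beta$ is raised, in agreement with the tuning rule of \cite{source}. However, $Q(\mb{z})=E_2(\mb{z})$ whenever all nonzero link differences of $\mb{z}$ have the same size. For $\mu$ to be much larger than $\lambda_2$, every slow profile must have link differences of very different sizes.
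\end{rem}

The next two lemmas adapt standard estimates to \eqref{eq_dyn}: the energy inequality for gradient flows, and the Lyapunov comparison used in fixed-time stability \cite{polyakov}.

\begin{lem}\label{lem_low}
Let $\phi$ be any link nonlinearity, and put $\Phi(\mb{z})=\sum_{\{i,j\}\in\mc{E}}W_{ij}\int_0^{|z_i-z_j|}\phi(u)\,du$. Every nonconstant $\mb{z}$ satisfies
\[
T^*\ge\frac{\|\mb{z}\|_\circ^2}{\eta L\,\Phi(\mb{z})} .
\]
\end{lem}
\begin{proof}
Start from the state given by Lemma~\ref{lem_basic}(b). The dynamics read $\dot{\mb{x}}=-\eta\nabla\Phi(\mb{y})$. By \eqref{eq_curv}, $\mb{y}(t)$ is locally Lipschitz and $\dot y_i^2\le L\dot x_i\dot y_i$ for almost every $t$. Thus
\[
\tfrac{d}{dt}\Phi(\mb{y})=-\dot{\mb{x}}^\top\dot{\mb{y}}/\eta\le-\|\dot{\mb{y}}\|^2/(\eta L).
\]
If $\mb{x}(T)=\mb{x}^*$, then $\mb{y}(T)$ is a constant vector, and
\begin{align*}
\|\mb{z}\|_\circ^2&\le\|\mb{y}(0)-\mb{y}(T)\|^2\\
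&\le T\int_0^T\|\dot{\mb{y}}\|^2dt\le T\eta L\,\Phi(\mb{z}).\qedhere
\end{align*}
\end{proof}

\begin{lem}\label{lem_up}
Suppose that $E_{1+\alpha}(\mb{z})+E_{1+\beta}(\mb{z})\ge g(\|\mb{z}\|_\circ)$ for all nonconstant $\mb{z}$, where $g$ is positive, continuous and increasing on $(0,\infty)$. Then
\[
T^*\le\frac1{\eta\ell}\int_0^\infty\frac{r\,dr}{g(r)} .
\]
For $g(r)=\max\{Ar^{1+\alpha},Br^{1+\beta}\}$, the integral equals $A^{-s}B^{s-1}/(2\theta)$.
\end{lem}
\begin{proof}
Put $r=(2\ell\overline F)^{1/2}$, so that $r\le\|\mb{y}\|_\circ$ by Lemma~\ref{lem_basic}(a). While $r>0$, \eqref{eq_diss} gives $r\dot r\le-\eta\ell g(r)$. Separating variables proves the bound. For the last claim, split the integral at $r=(A/B)^{1/(\beta-\alpha)}$. The two parts are $A^{-s}B^{s-1}/(1-\alpha)$ and $A^{-s}B^{s-1}/(\beta-1)$, and \eqref{eq_id} gives their sum.
\end{proof}

The exponent $\theta$ comes from the following Cheeger-type inequality. Its proof begins as for the usual Cheeger inequality \cite{mohar} and then uses the dyadic truncation method of \cite{bakry}.

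\begin{lem}\label{lem_cheeger}
$\lambda_2\le\mu\le24\,d^{\theta}\lambda_2^{1-\theta}$.
\end{lem}
\begin{proof}
H\"older's inequality and \eqref{eq_id} give $E_2\le Q$, so $\lambda_2\le\mu$.

Let $\mb{v}$ be a Laplacian eigenvector for $\lambda_2$, with its sign chosen so that at most $n/2$ entries are positive. Put $w_i=[v_i]^+$. Then $\mb{w}\ne0$, and
\begin{equation}\label{eq_w}
\lambda_2\|\mb{w}\|^2=\sum_{\{i,j\}\in\mc{E}}W_{ij}(w_i-w_j)(v_i-v_j)\ge E_2(\mb{w}).
\end{equation}
For $k\in\mathbb{Z}$ let
\[
z^k_i=\min\{[w_i-2^k]^+,2^k\},\qquad n_k=|\{i:w_i>2^k\}| .
\]
Since $\sum_k|z_i^k-z_j^k|=|w_i-w_j|$, we have $\sum_kE_2(\mb{z}^k)\le E_2(\mb{w})$.

The vector $\mb{z}^k$ is supported on $n_k\le n/2$ nodes and equals $2^k$ on at least $n_{k+1}$ of them. By Cauchy--Schwarz,
\[
\|\mb{z}^k\|_\circ^2\ge(1-n_k/n)\|\mb{z}^k\|^2\ge\tfrac124^kn_{k+1}.
\]
Its link differences are at most $2^k$, and the links where they are nonzero have total weight at most $dn_k$. Hence
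\begin{align*}
E_{1+\alpha}(\mb{z}^k)&\le E_2(\mb{z}^k)^{(1+\alpha)/2}(dn_k)^{(1-\alpha)/2},\\
E_{1+\beta}(\mb{z}^k)&\le2^{k(\beta-1)}E_2(\mb{z}^k).
\end{align*}
With \eqref{eq_id}, these three estimates give
\[
\tfrac\mu24^kn_{k+1}\le Q(\mb{z}^k)\le E_2(\mb{z}^k)^{1-\theta}(d\,4^kn_k)^\theta .
\]
Set $Z=\sum_k4^kn_k<\infty$. Summing over $k$ and applying H\"older's inequality yields
\[
\mu Z/8\le E_2(\mb{w})^{1-\theta}(dZ)^\theta .
\]
If $w_i>0$, the largest $k$ with $2^k<w_i$ has $2^k\ge w_i/2$. Node $i$ therefore contributes at least $w_i^2/3$ to $Z$. By \eqref{eq_w}, $E_2(\mb{w})\le3\lambda_2Z$, and so $\mu\le8(3\lambda_2)^{1-\theta}d^\theta$.
\end{proof}

\begin{theorem}\label{thm_main}
On every connected network,
\begin{equation}\label{eq_mu}
\frac1{2\eta L\mu}\le T^*\le\frac{3\ln n}{\theta\eta\ell\mu}.
\end{equation}
Consequently,
\begin{equation}\label{eq_main}
\frac1{48\,\eta L\,d^\theta\lambda_2^{1-\theta}}\le T^*\le\frac{3\ln n}{\theta\eta\ell\lambda_2}.
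\end{equation}
\end{theorem}
\begin{proof}
Any nonconstant $\mb{z}$ can be rescaled so that $E_{1+\alpha}(\mb{z})=E_{1+\beta}(\mb{z})$. This leaves $Q(\mb{z})/\|\mb{z}\|_\circ^2$ unchanged and gives $\Phi(\mb{z})\le2Q(\mb{z})$. Lemma~\ref{lem_low} now proves the lower bound in \eqref{eq_mu}.

For the upper bound, let $S$ be a nonempty proper node set. The total weight of $\partial S$ is
\[
Q(\mb{1}_S)\ge\mu|S|(n-|S|)/n\ge\mu/2 .
\]
Let $\|\mb{z}\|_\circ=r>0$ and $\rho=rn^{-3/2}$. The range of $\mb{z}$ is at least $r/\sqrt n$, so two consecutive entries in sorted order differ by at least $\rho$. The cut between them shows that $E_p(\mb{z})\ge\mu\rho^p/2$ for every $p>0$. Also $E_{1+\alpha}(\mb{z})+E_{1+\beta}(\mb{z})\ge Q(\mb{z})\ge\mu r^2$. With $K=2n^3$, Lemma~\ref{lem_up} therefore applies to
\[
g(r)=\tfrac\mu2\max\{\rho^{1+\alpha},K\rho^2,\rho^{1+\beta}\}.
\]
Splitting at $\rho=K^{-1/(1-\alpha)}$ and $\rho=K^{1/(\beta-1)}$, we get
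\[
\int_0^\infty\frac{r\,dr}{g(r)}=\frac K\mu\int_0^\infty\frac{d\rho}{\max\{\rho^\alpha,K\rho,\rho^\beta\}}=\frac{1+\ln K}{2\theta\mu}.
\]
Since $1+\ln K\le6\ln n$ for $n\ge2$, \eqref{eq_mu} follows. Lemma~\ref{lem_cheeger} then gives \eqref{eq_main}.
\end{proof}

Section~\ref{sec_ex} shows that both sides of \eqref{eq_main} are attained. Before that, we rule out a polynomial speed-up on two large classes of networks. The second class contains rings and tori of fixed dimension.

\begin{theorem}\label{thm_none}
(a) On a tree with arbitrary weights,
\[
T^*\ge\frac1{104\,\eta L\lambda_2\ln n}.
\]
(b) On a vertex-transitive network with unit weights and degree $d$,
\[
T^*\ge\frac1{2\beta d^\theta\eta L\lambda_2}.
\]
\end{theorem}
\begin{proof}
By \eqref{eq_mu}, it suffices to bound $\mu$ from above.

(a) Let $\mb{v}$ be a unit eigenvector for $\lambda_2$, and let $J=\lceil\log_2(4n^{3/2})\rceil\le6.5\ln n$. All link differences of $\mb{v}$ are at most $2$ in absolute value. For $1\le j\le J$, class $j$ consists of the links whose absolute difference lies in $(2^{1-j},2^{2-j}]$. The other links form class $0$.

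On a tree, link differences can be prescribed freely. Fix a root, and let $\mb{v}^j$ vanish there, have the differences of $\mb{v}$ on class $j$, and have zero differences elsewhere. Then $\mb{v}-\sum_{j=0}^J\mb{v}^j$ is constant, and $\|\mb{v}^0\|\le n^{3/2}2^{1-J}\le\frac12$. For $j\ge1$ and $a=2^{1-j}$,
\[
Q(\mb{v}^j)\le a^{s(\alpha-1)}(2a)^{(1-s)(\beta-1)}E_2(\mb{v}^j)\le2E_2(\mb{v}^j).
\]
Since $\sum_jE_2(\mb{v}^j)=\lambda_2$, the triangle and Cauchy--Schwarz inequalities give
\[
\frac12\le\sum_{j=1}^J\|\mb{v}^j\|_\circ\le\sum_{j=1}^J\sqrt{\frac{2E_2(\mb{v}^j)}\mu}\le\sqrt{\frac{2J\lambda_2}\mu}.
\]
Hence $\mu\le8J\lambda_2\le52\lambda_2\ln n$.

(b) Let $\boldsymbol\xi$ be a centered isotropic Gaussian vector in the $\lambda_2$-eigenspace, scaled so that $\mathbb{E}\|\boldsymbol\xi\|^2=n$. The variances $\sigma_{ij}^2=\mathbb{E}(\xi_i-\xi_j)^2$ sum to $\lambda_2n$ over the $nd/2$ links. The law of $\boldsymbol\xi$ is invariant under automorphisms, so $\sum_{j\in\mc{N}_i}\sigma_{ij}^2=2\lambda_2$ for every $i$. In particular, $\sigma_{ij}^2\le2\lambda_2$ on each link.

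A standard Gaussian has $p$th absolute moment at most $1$ for $0<p\le2$, and at most $(p-1)^{p/2}$ for $p\ge2$. Using H\"older's inequality in the first line, we obtain
\begin{align*}
\mathbb{E}\,E_{1+\alpha}(\boldsymbol\xi)&\le\lambda_2n\,\bigl(d/(2\lambda_2)\bigr)^{(1-\alpha)/2},\\
\mathbb{E}\,E_{1+\beta}(\boldsymbol\xi)&\le\lambda_2n\,(2\lambda_2)^{(\beta-1)/2}\beta^{(1+\beta)/2}.
\end{align*}
Since $\boldsymbol\xi\perp\mb{1}_n$, H\"older's inequality and \eqref{eq_id} give
\[
\mu n\le\mathbb{E}\,Q(\boldsymbol\xi)\le\lambda_2n\,d^\theta\beta^{(1+\beta)(1-s)/2}\le\beta d^\theta\lambda_2n .\qedhere
\]
\end{proof}

We next let the exponents depend on $n$. For unit weights, the edge expansion is $h=\min_{0<|S|\le n/2}|\partial S|/|S|$. Multiplying $\phi$ by a constant only rescales time, so we compare link nonlinearities that have $\phi(1)=2$, as \eqref{eq_phi} does.

\begin{theorem}\label{thm_tuned}
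Let all weights equal $1$. Every link nonlinearity with $\phi(1)=2$ has $T^*\ge1/(4\eta Lh)$. The signum rule \eqref{eq_phi} with $\beta=1/\alpha=1+2\ln n$ has
\[
T^*\le\frac{17\,D\,(1+\ln n)}{\eta\ell h}.
\]
\end{theorem}
\begin{proof}
If $S$ attains $h$, then $\Phi(\mb{1}_S)\le2h|S|$ and $\|\mb{1}_S\|_\circ^2\ge|S|/2$. Lemma~\ref{lem_low} gives the first claim.

For $\alpha\beta=1$ we have $s=1/(1+\alpha)$ and $1-s=1/(1+\beta)$. Given $\mb{z}$, let $c$ be an entry of $\mb{z}$ that is a median, and put $\mb{w}=\mb{z}-c\mb{1}_n$. For $t>0$, each of the sets $\{w_i>t\}$ and $\{w_i<-t\}$ has at most $n/2$ nodes. Integrating their boundary sizes over $t$ gives $E_1(\mb{z})\ge h\|\mb{w}\|_1$. By H\"older's inequality and $|\mc{E}|\le n^2$,
\[
E_{1+\alpha}(\mb{z})^s\ge|\mc{E}|^{-1/(1+\beta)}E_1(\mb{z})\ge h\|\mb{w}\|_1/e .
\]
A path of at most $D$ links joins a zero of $\mb{w}$ to a node where $|w_i|$ is largest. Thus $E_{1+\beta}(\mb{z})^{1-s}\ge\|\mb{w}\|_\infty/D$. Since $\|\mb{w}\|_1\|\mb{w}\|_\infty\ge\|\mb{z}\|_\circ^2$, we get $\mu\ge h/(eD)$. Finally, $\theta=\ln n/(2+2\ln n)$, so \eqref{eq_mu} gives the claim with constant $6e<17$.
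\end{proof}

The two bounds differ by a factor $O(D\ln n)$ when $L/\ell$ is fixed. Adding a balanced spanning binary tree to any network raises each degree by at most $3$, does not lower $h$, and makes $D\le2\log_2n$. On the resulting network, the tuned signum rule is within $O(\ln^2n)$ of the best link nonlinearity.

\section{Extremal Networks}\label{sec_ex}
Let $N=2^k$ with $k\ge1$. Take the complete binary tree of depth $2k$, which has $n=2N^2-1$ nodes. Place its $N^2$ leaves, from left to right, in the cells of an $N\times N$ grid, one column after another. Add the links between adjacent cells, and give every link weight $1$. We call this the \emph{grid--tree network}. Its degrees are at most $5$, and $|\mc{E}|\le2n$. The leaves below a node of depth $k$ form one column.

\begin{theorem}\label{thm_gridtree}
The grid--tree network has $1/(9n)\le\lambda_2\le35/n$. For all $0<\alpha<1<\beta$ and all costs satisfying \eqref{eq_curv},
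\[
\frac{n^{1-\theta}}{1680\,\eta L}\le T^*\le\frac{9(1+\beta)^2\,n^{1-\theta}}{\theta\eta\ell}.
\]
Thus $T^*$ is of order $\lambda_2^{-(1-\theta)}$, and the lower bound in \eqref{eq_main} is attained up to a factor independent of $n$.
\end{theorem}
\begin{proof}
\emph{Step 1: a slow linear profile.} For $0\le j\le k$, give the nodes of depth $j$ the values $(i+\frac12)2^{-j}$, $0\le i<2^j$, from left to right. Deeper nodes copy their parent. Call this vector $\mb{z}$. A tree link has \emph{level} $j$ if it joins depths $j-1$ and $j$.

For $1\le j\le k$, the $2^j$ links of level $j$ have difference $2^{-j-1}$. The $N(N-1)$ links between columns have difference $1/N$. All other differences vanish, so $E_2(\mb{z})\le\frac14+1$. The leaves alone give $\|\mb{z}\|_\circ^2\ge(N^2-1)/12=(n-1)/24$. As $n\ge7$, we get $\lambda_2\le30/(n-1)\le35/n$. The lower bound on $T^*$ now follows from \eqref{eq_main}.

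\emph{Step 2: an inequality for the power $\beta$.} Let $\mb{z}$ now be arbitrary, and let $p\ge2$. Let $z_i^j$ be the increment of $\mb{z}$ along the level-$j$ link of the tree path from the root to $i$, or zero if that path has no such link. Then $\mb{z}-\sum_{j=1}^{2k}\mb{z}^j$ is constant. At most $n2^{-j}$ nodes lie below each level-$j$ link. H\"older's inequality over the $2^j$ links of that level gives
\[
\|\mb{z}^j\|^2\le n2^{-j}\,2^{j(1-2/p)}E_p(\mb{z})^{2/p}.
\]
Since $\sum_{j\ge1}2^{-j/p}\le p/\ln2\le3p/2$, it follows that
\begin{equation}\label{eq_tree}
\|\mb{z}\|_\circ\le\tfrac32p\sqrt n\,E_p(\mb{z})^{1/p}.
\end{equation}
Taking $p=2$ gives $\lambda_2\ge1/(9n)$.

\emph{Step 3: an inequality for the power $\alpha$.} Let $S$ consist of a set $S_0$ of at most $N^2/2$ leaves and a set $S_1$ of internal nodes. Suppose that $\partial S$ has $a_g$ grid links and $a_t$ tree links.

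Call a row or column \emph{mixed} if it has cells both in and outside $S_0$. There are at most $a_g$ mixed rows and columns. If no row or column lies entirely in $S_0$, then every cell of $S_0$ is in a mixed row and a mixed column, so $|S_0|\le a_g^2$. Otherwise, suppose that a row lies entirely in $S_0$; the case of a column is symmetric. Every column then meets $S_0$, and at most $N/2$ columns lie entirely in it. Thus $a_g\ge N/2$. In both cases $|S_0|\le2a_g^2$.

Each of the $2|S_1|$ children of nodes in $S_1$ lies in $S$ or is joined to its parent by a link of $\partial S$. Hence $|S_1|\le|S_0|+a_t$, and
\[
|S|\le4a_g^2+a_t\le4|\partial S|^2 .
\]
Let $c$ be a median of $\mb{z}$ over the leaves. The last bound applies to $S_t=\{i:z_i>t\}$ for every $t\ge c$. Therefore
\[
\bigl\|[\mb{z}-c\mb{1}_n]^+\bigr\|\le\int_c^\infty\|\mb{1}_{S_t}\|\,dt\le2\int_c^\infty|\partial S_t|\,dt .
\]
Adding the corresponding estimate below $c$ and using H\"older's inequality, we get
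\begin{equation}\label{eq_grid}
\|\mb{z}\|_\circ\le2E_1(\mb{z})\le2(2n)^{\frac\alpha{1+\alpha}}E_{1+\alpha}(\mb{z})^{\frac1{1+\alpha}}.
\end{equation}

\emph{Step 4: combining the two powers.} By \eqref{eq_grid} and \eqref{eq_tree}, Lemma~\ref{lem_up} applies with
\[
A=n^{-\alpha}/8,\qquad B=\bigl(\tfrac32(1+\beta)\sqrt n\bigr)^{-(1+\beta)} .
\]
By \eqref{eq_id}, $(1+\beta)(1-s)\le2$ and $\alpha s+(1+\beta)(1-s)/2=1-\theta$. Hence $A^{-s}B^{s-1}\le18(1+\beta)^2n^{1-\theta}$, which proves the upper bound.
\end{proof}

\begin{rem}
Both parts of the network are needed. On the grid alone, the leaf values of Step~1 have $Q\le1$. On the tree alone, the indicator of one of the two main subtrees has $Q=1$. Both vectors have $\|\cdot\|_\circ^2$ of order $n$, so \eqref{eq_mu} gives $T^*=\Omega(n)$ on either part. Informally, the power $\beta$ removes large disagreements through the few short routes of the tree. The power $\alpha$ removes small ones through the many long routes of the grid.
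\end{rem}

For the values $\alpha=0.3$ and $\beta=1.7$ used in \cite{source}, the settling time is of order $n^{0.825}$. For the exponents of Theorem~\ref{thm_tuned}, it is $O(\sqrt n\ln^2n)$. In contrast, Step~1 gives $\lambda_2\le35/n$ for every choice of weights in $(0,1]$ on these links. Take $f_i(x_i)=x_i^2/2$, and start the linear rule $\phi(u)=u$ with its error along a $\lambda_2$-eigenvector. Its residual is multiplied by $e^{-2\eta\lambda_2t}$. So it has lost only a vanishing fraction of its residual by the time the signum rule has finished from every initial state.

It remains to show that the logarithm in \eqref{eq_main} is needed. We use a maximum-principle argument; a related propagation bound for asynchronous relaxation is \cite[Theorem~5.1]{gan}.

\begin{theorem}\label{thm_diam}
Every connected network has $T^*\ge D/(4\eta Ld)$. On expanders with unit weights and fixed degree, $T^*$ is of order $\lambda_2^{-1}\ln n$.
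\end{theorem}
\begin{proof}
Take two nodes at hop distance $D$. By Lemma~\ref{lem_basic}(b), we may start with $y_i(0)$ equal, up to a common constant, to the hop distance of $i$ from the first node. Let $q(t)=\min_i(y_i(t)-y_i(0))$. If $i$ attains this minimum, each neighbor $j$ satisfies
\[
y_i(t)-y_j(t)\le y_i(0)-y_j(0)\le1 .
\]
Hence $\dot x_i\ge-2\eta d$. The function $q$ is locally Lipschitz, and for almost every $t$ its derivative equals $\dot y_i$ at a minimizing node. By \eqref{eq_curv}, $\dot q\ge-2\eta Ld$ almost everywhere. The same argument for the maximum gives $|y_i(t)-y_i(0)|\le2\eta Ld\,t$ for all $i$. The two chosen gradients therefore cannot agree before time $D/(4\eta Ld)$.

There are arbitrarily large networks of a fixed degree with $\lambda_2$ bounded away from zero \cite{hoory}. They have $\lambda_2\le2d$ and $D=\Omega(\ln n)$. The bound just proved then matches the upper bound in \eqref{eq_main}.
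\end{proof}

\section{Conclusions}
On networks of bounded degree, the two signum powers shorten the linear time constant by a factor of order at most $\lambda_2^{-\theta}$, and this factor is attained. As $\alpha\to0$ and $\beta\to\infty$, it approaches a square-root speed-up. Whether it is realized depends on the network: no polynomial gain is possible on trees or under vertex-transitivity.

These results concern continuous time, a fixed network and strongly convex costs. They do not bound the iteration count of the Euler scheme, whose step size is limited by stability and chattering \cite{source,tradeoff}. How much of the speed-up survives discretization is a question for future work. Another is whether the logarithm in Theorem~\ref{thm_none}(a) can be removed.

\end{document}
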